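\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the exact outlier tolerance of PGMs and FAST-LTS\\
in trimmed regression with Gaussian design\\ and corrupted responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least trimmed squares (LTS) and its sparse version can resist almost 50\% of outliers, but they are computed by local methods. This paper determines how many outliers those methods resist when the design is Gaussian, the responses are corrupted adversarially, and the sample size is a large multiple of $K\log p$ (of $p$ when $K=p$). Here $p$ is the dimension, and the sparsity budget $K$ is either $p$ or a large multiple of the true sparsity. We give an explicit threshold $\eps^*(\tau,\gamma)$, where $\tau\le1/2$ is the trimmed fraction and $\gamma$ is the step size that an alternating proximal gradient method (PGM) uses for the outlier variables. Below the threshold every fixed point is accurate up to a multiple of the noise level, and for short steps the method converges linearly to that accuracy from any feasible point. Above it there are arbitrarily wrong fixed points. The threshold grows from $0$ to $\tau$ with $\gamma$, whereas a single outlier can create a wrong d-stationary fixed point of the proximal DC algorithm. We then show that random restarts do not help the basic FAST-LTS algorithm (without intercept, for large $p$). Even with $e^{cp}$ elemental starts, for a small $c>0$, its threshold is exactly $\eps^*(\tau,1)$. This is about $3.7\%$ at the trimming level whose nominal breakdown point is $50\%$, and at most $12.5\%$ at every level.

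\medskip\noindent
{\bf Keywords:} Least trimmed squares; Proximal gradient method; DC algorithms; D-stationary points; Breakdown point
\end{abstract}

\section{Introduction}\label{sec:intro}
Least trimmed squares (LTS) \cite{R84} fits a linear model after discarding the samples with the largest residuals. When about half of the samples are discarded, almost half of the data can be corrupted without making the estimate arbitrarily wrong. Sparse LTS \cite{ACG13} has the same property. These guarantees concern the global minimizer of a nonconvex problem. What one computes is the output of a local method, such as FAST-LTS \cite{RVD06}, a proximal gradient method (PGM) \cite{NG21,Y24}, or a proximal DC algorithm (PDCA) \cite{GTT18,LPT19}.

Nakayama and Gotoh \cite{NG21} compared the last two families. They proved that PGMs, including their long-step alternating method GPALM, accumulate at d-stationary points. In experiments with large penalty parameters, they found that PGMs give better solutions than PDCAs, and that long steps improve the solutions further. Later work has strengthened the stationarity guarantees of both families (e.g., \cite{KY26,FY26}). Such guarantees do not say whether the computed coefficients are correct.

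Little is known about that question beyond sufficient conditions. Bhatia, Jain and Kar \cite{BJK15} proved that the inner iteration of FAST-LTS recovers the coefficients under a Gaussian design if fewer than $1/65$ of the responses are corrupted. They also treated gradient and sparse variants, and Pensia, Jog and Loh \cite{PJL20} extended the analysis to filtered covariates. Hawkins and Olive \cite{HO02} showed that resampling algorithms need not inherit the properties of the exact estimator. An exact threshold, about $0.239$, is known for the convex $\ell_1$ regression \cite{DMT07,KP19}. To our knowledge, none was known for the algorithms used for LTS.

This paper finds these thresholds for a Gaussian design with adversarially corrupted responses. Let $\eps$ be the corrupted fraction and $\tau\le1/2$ the trimmed fraction, with $\eps<\tau$. The results are as follows.
\begin{itemize}
\item We give a formula for a number $\eps^*(\tau,\gamma)$, where $\gamma$ is the step size for the outlier variables. Suppose that the sample size $N$ is a large multiple of $K\log p$ (of $p$ when $K=p$), and that the sparsity budget $K$ equals the dimension $p$ or is a large multiple of the true sparsity. If $\eps<\eps^*$, every fixed point of the alternating PGM is accurate up to a multiple of the noise level. For short steps, this accuracy is reached at a linear rate (Theorem \ref{thm:below}). If $\eps>\eps^*$, there are fixed points with any prescribed error (Theorem \ref{thm:above}).
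\item The threshold is nondecreasing in $\gamma$ and ranges from $0$ to $\tau$. For example, $\eps^*(1/2,1)\approx0.037$ and $\eps^*(1/2,2)\approx0.236$. The fixed points of PDCA do not depend on its step size, and one outlier can create a wrong one that is d-stationary (Proposition \ref{prop:pdca}). The fixed points are thus ranked in the order observed in \cite{NG21}. For $\gamma>1$ we describe the fixed points but do not prove convergence to them.
\item Random restarts do not raise the threshold. Let $K=p$, let $p$ and $N/p$ be large, and let $\eps>\eps^*(\tau,1)$. An adversary who does not know the random choices of FAST-LTS can send all of $e^{cp}$ runs close to a vector of its choice, although the true vector remains the unique LTS estimate (Theorem \ref{thm:fast}). The same corruption traps the sparse PGM with $\gamma=1$ when it starts near the origin (Theorem \ref{thm:origin}).
\end{itemize}

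\begin{table}[h]
\centering
\caption{Tolerated fraction of corrupted responses in the regime described above}\label{tbl:summary}
\begin{tabular}{l||c|c}
\hline
solutions & earlier results & this paper\\\hline
global minimizers & $\tau$ \cite{R84,ACG13} & \\
PGM fixed points, step size $\gamma$ & (unknown) & $\eps^*(\tau,\gamma)$\\
limits of C-steps, best $\tau$ & at least $1/65$ \cite{BJK15} & between $0.121$ and $0.125$\\
FAST-LTS output, $\tau=1/2$ & (unknown) & $\eps^*(1/2,1)\approx0.037$\\
d-stationary PDCA fixed points & & $0$ (for exact recovery)\\\hline
\end{tabular}
\end{table}

Section \ref{sec:form} states the model, and Section \ref{sec:alg} recalls the algorithms. Section \ref{sec:fixed} proves the threshold for fixed points. Section \ref{sec:restart} treats restarts, Section \ref{sec:num} evaluates the threshold, and Section \ref{sec:concl} discusses the scope of the results. Proofs of auxiliary statements are collected in the Appendix.

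\section{Formulation and motivation}\label{sec:form}
Let $A\in\R^{N\times p}$ have rows $a_1,\dots,a_N$, and let $b\in\R^N$. As in \cite{LPT19,NG21}, we write sparse LTS without intercept as
\begin{equation}\label{eq:lts}
\underset{x,z}{\mbox{minimize}}\quad f(x,z):=\tfrac12\|b-Ax-z\|^2
\quad\mbox{subject to}\quad\|x\|_0\le K,\quad\|z\|_0\le\kappa ,
\end{equation}
where $1\le K\le p$. Minimizing over $z$ gives $Q(x)$, half the sum of the $N-\kappa$ smallest squared residuals. The case $K=p$ is ordinary LTS. The penalized form used in \cite{NG21} is
\begin{equation}\label{eq:pen}
\underset{x,z}{\mbox{minimize}}\quad f(x,z)+\lambda_1T_K(x)+\lambda_2T_\kappa(z),
\end{equation}
where $T_K(x)$ is the sum of all but the $K$ largest of the $|x_j|$. We call $(x,z)$ \emph{feasible} if it satisfies the constraints of \eqref{eq:lts}.

The following model is in force throughout.
\begin{assumption}\label{ass:model}~
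\begin{enumerate}
\item[(i)] The entries of $A$ are independent standard normal variables.
\item[(ii)] $b=Ax^*+z^*+e$, where $\|x^*\|_0\le K^*\le K$ and $\|z^*\|_0\le\eps N$. The vectors $z^*$ and $e$ may depend on $A$ and $x^*$. We put $\sigma:=\|e\|/\sqrt N$.
\item[(iii)] $\kappa=\lfloor\tau N\rfloor$ and $0<\eps<\tau\le1/2$.
\end{enumerate}
\end{assumption}

Suppose that $e=0$ and $(1-\tau-\eps)N\ge2K$. Then $(x^*,z^*)$ is feasible with value $0$. If $(x,z)$ is another such point, $A(x-x^*)$ vanishes in at least $2K$ rows. Almost surely every square submatrix of $A$ is nonsingular, so $x=x^*$. Global minimization therefore succeeds for every $\eps<\tau$, and the failures found below are caused by the algorithms.

We write $A_{I,S}$ for the submatrix with rows $I$ and columns $S$, and $A_S$ when all rows are taken. For a vector $y$, we obtain $y_I$ by setting the entries outside $I$ to zero. The variable $Z$ is standard normal with density $\varphi$. The positive constants $C,c$ may change from line to line. They depend only on the parameters fixed in each statement, and never on $N,p,K,K^*$ or the data.

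\section{Existing algorithms}\label{sec:alg}
\subsection{PALM and GPALM}
Let $\Pi_K(y)$ be the set of Euclidean projections of $y$ onto the $K$-sparse vectors. Each of them keeps $K$ entries of largest magnitude. Proximal alternating linearized minimization (PALM) \cite{BST14} for \eqref{eq:lts} repeats the step
\begin{equation}\label{eq:palm}
x^+\in\Pi_K\Big(x+\frac\alpha NA^\top(b-Ax-z)\Big),\qquad
z^+\in\Pi_\kappa\big(z+\gamma(b-Ax^+-z)\big),
\end{equation}
with step sizes $\alpha,\gamma>0$. The choice $\gamma=1$ minimizes $f$ exactly in $z$. GPALM \cite{NG21} selects its step sizes by the Barzilai--Borwein rule and a nonmonotone line search, which allows $\gamma>1$.

\begin{definition}
A pair $(x,z)$ is \emph{$(\alpha,\gamma)$-stationary} if \eqref{eq:palm} holds with $(x^+,z^+)=(x,z)$.
\end{definition}
This is the $L$-stationarity of Beck and Eldar \cite{BE13} in each block. With $g=b-Ax-z$, it says that there are sets $S\supseteq\operatorname{supp}x$ and $T\supseteq\operatorname{supp}z$ of sizes $K$ and $\kappa$ such that
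\begin{equation}\label{eq:stat}
(A^\top g)_S=0,\quad\frac\alpha N\|A^\top g\|_\infty\le\min_{j\in S}|x_j|,\qquad
g_T=0,\quad\gamma\|g\|_\infty\le\min_{i\in T}|z_i| .
\end{equation}
The condition becomes stronger as the step sizes grow.

The definition also covers \eqref{eq:pen}. The proximal mapping of a multiple of $T_K$ keeps $K$ largest entries and soft-thresholds the others. Hence a feasible pair is a fixed point of the alternating PGM for \eqref{eq:pen} if and only if it satisfies \eqref{eq:stat}, $\|A^\top g\|_\infty\le\lambda_1$ and $\|g\|_\infty\le\lambda_2$. It is shown in \cite[Section 5.1]{NG21} that the accumulation points of a bounded run of GPALM are fixed points for the limiting step sizes.

\subsection{C-steps and FAST-LTS}
Let $K=p$. A \emph{concentration step} (C-step) from $x$ selects a set $H$ of $N-\kappa$ samples with the smallest $|b_i-\ip{a_i}{x}|$ and returns the least squares fit to $H$.

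FAST-LTS \cite{RVD06} draws many initial subsets at random, fits each by least squares, and applies C-steps. Some runs may be abandoned early. The others continue until $Q$ stops decreasing, and the best final point is returned. The recommended initial subsets are \emph{elemental}, that is, of size $p$. The alternative considered in \cite{RVD06} is size $N-\kappa$. We study this basic algorithm, in which every C-step uses the full data set.

\subsection{PDCA}
Write the penalty in \eqref{eq:pen} as $g_1-g_2$, where $g_1=\lambda_1\|x\|_1+\lambda_2\|z\|_1$ and $g_2$ is convex. PDCA \cite{GTT18} maps $y=(x,z)$ to
\[
{\rm Prox}_{g_1/\eta}\big(y-(\nabla f(y)-\xi)/\eta\big),\qquad\xi\in\partial g_2(y).
\]
Its fixed points are the solutions of $0\in\nabla f+\partial g_1-\partial g_2$, whatever $\eta$ is. Enhanced versions \cite{LZ19,FY26} reach \emph{d-stationary} points, at which all directional derivatives are nonnegative. This stronger condition still does not ensure exact recovery.

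\begin{proposition}\label{prop:pdca}
Fix a $K$-sparse $x^*$, and let $\kappa\ge1$ and $N-\kappa>K$. Almost surely there is $c_A>0$ with the following property. For all $\lambda_1,\lambda_2>0$ and all but finitely many $R\in(0,c_A\min\{\lambda_1,\lambda_2\})$, one entry of $b=Ax^*$ can be changed so that \eqref{eq:pen} has a feasible strict local minimizer with $\|x-x^*\|=R$. This point is d-stationary, and it is a fixed point of PDCA for every $\eta$.
\end{proposition}
The proof is in Section \ref{app:pdca}. The possible error grows in proportion to the penalty parameters.

\section{The threshold for fixed points of PGMs}\label{sec:fixed}
For $0<\xi\le1$, define $q(\xi)\ge0$ by $\P(|Z|>q(\xi))=\xi$, and put
\[
D(\xi):=\int_0^\xi q=2\varphi(q(\xi)),\qquad V(\xi):=\int_\xi^1q^2=1-\xi-q(\xi)D(\xi),\qquad D(0):=0.
\]

\begin{definition}\label{def:thr}
A triple $(u,w,s)$ with $0\le s\le w<u\le\tau$ has \emph{cost} $\tau-u+w$. It is \emph{admissible} for $\gamma$ if
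\begin{equation}\label{eq:adm}
\gamma\,q(\tau+w)\le q(u+s)\quad\mbox{and}\quad\gamma\,V(\tau+w)\le q(u+s)\,M,
\end{equation}
where $M:=D(s)+D(u+w)-D(u+s)$. We let $\eps^*(\tau,\gamma)$ be the infimum of the costs of admissible triples, and set $\eps^*(\tau,\gamma)=\tau$ if there are none.
\end{definition}

A triple describes a wrong fit $x$. Here $u$ is the fraction of samples that are clean but trimmed, and $w$ is the fraction that are corrupted but retained. The cost is then the total corrupted fraction. Of the retained outliers, a mass $s$ sits where $|\ip{a_i}{x^*-x}|$ is largest. The first inequality in \eqref{eq:adm} says that a step of size $\gamma$ does not exchange retained and trimmed clean samples. The second says that the retained outliers can cancel the gradient of the retained clean samples.

\begin{lemma}\label{lem:props}
The function $\gamma\mapsto\eps^*(\tau,\gamma)$ is positive, nondecreasing and left-continuous. It tends to $0$ as $\gamma\to0$ and to $\tau$ as $\gamma\to\infty$.
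\end{lemma}
The proof is in Section \ref{app:props}.

\subsection{Recovery below the threshold}
For $y\in\R^N$, let $W(y)$ be the quadratic Wasserstein distance between the empirical distribution of $y_1,\dots,y_N$ and the law of $Z$. Let $\mathcal E_\theta$ be the event that $W(Av)\le\theta$ for all $2K$-sparse unit vectors $v$. The next bound is standard; see \cite{BM22} for much finer results of this kind.

\begin{lemma}\label{lem:design}
Fix $\theta\in(0,1)$. If $N\ge CK\log(ep/K)$, then $\P(\mathcal E_\theta)\ge1-e^{-cN}$. On $\mathcal E_\theta$, every $2K$-sparse unit vector $v$ and every set $I$ of $\beta N$ samples satisfy
\begin{equation}\label{eq:design}
\Big|\frac{\|Av\|}{\sqrt N}-1\Big|\le\theta,\qquad
D(1)-D(1-\beta)-\theta\le\frac{\|(Av)_I\|_1}N\le D(\beta)+\theta .
\end{equation}
If moreover $\theta\le1/20$ and $\beta\ge1/2$, then $\|(Av)_I\|^2\ge N/100$.
\end{lemma}
The proof is in Section \ref{app:design}.

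We will use the following observation twice. Suppose that $z\in\Pi_\kappa(z+\gamma g)$, let $T$ be as in \eqref{eq:stat}, and let $|O|\le\eps N$. For large $N$ the set $T\setminus O$ has at least $(\tau-\eps)N/2$ elements, and $|g_i+z_i|\ge\gamma\|g\|_\infty$ on it. Hence
\begin{equation}\label{eq:sup}
\|g\|_\infty\le C\|(g+z)_{O^c}\|/\sqrt N .
\end{equation}

The threshold enters through the next lemma, which is deterministic.
\begin{lemma}\label{lem:core}
Let $\eps<\eps^*(\tau,\gamma)$. There is $\delta>0$ with the following property. Suppose that $N\ge1/\delta$, that $|O|\le\eps N$, and that $y,g,z\in\R^N$ satisfy
\[
W(y)\le\delta,\qquad z\in\Pi_\kappa(z+\gamma g),\qquad\|(g+z-y)_{O^c}\|\le\delta\sqrt N .
\]
Then $\ip gy\ge\delta N$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$. By \eqref{eq:sup}, the numbers $\|g\|_\infty$ are bounded, and we may assume that they converge to some $\mu$. Put $d=(g+z-y)_{O^c}$ and draw $i$ uniformly from $\{1,\dots,N\}$. The laws of $(y_i,g_i,d_i,1_T(i),1_O(i))$ are tight. Along a subsequence they converge to the law of some $(Z,g,0,1_T,1_O)$, where $g$ is now a random variable and $T,O$ are events. We have $\P(T)=\tau$ and $\P(O)\le\eps$. Closed constraints pass to the limit, so almost surely
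\[
|g|\le\mu,\qquad g=0\mbox{ on }T,\qquad g=Z\mbox{ on }I:=(T\cup O)^c,\qquad|Z|\ge\gamma\mu\mbox{ on }T\setminus O .
\]
The products $g_iy_i$ have bounded second moments, so $\E[gZ]\le0$. Therefore
\begin{equation}\label{eq:balance}
\E[Z^2;I]\le\mu\,\E[|Z|;O\setminus T].
\end{equation}

Let $u=\P(T\setminus O)$ and $w=\P(O\setminus T)$. Then $\tau-u+w=\P(O)\le\eps$, and in particular $w<u$. Since $\P(I)=1-\tau-w>0$ and $|Z|\le\mu$ on $I$,
\begin{equation}\label{eq:inl}
0<q(\tau+w)\le\mu,\qquad V(\tau+w)\le\E[Z^2;I].
\end{equation}
Let $\pi=\P(|Z|\ge\gamma\mu)\ge u$ and $s=\min\{w,\pi-u\}$. Then $\gamma\mu=q(\pi)\le q(u+s)$.

The part of $O\setminus T$ inside $\{|Z|\ge\gamma\mu\}$ is disjoint from $T\setminus O$, so its probability $s'$ is at most $s$. Bounding this part and the rest separately gives
\[
\E[|Z|;O\setminus T]\le D(s')+D(\pi+w-s')-D(\pi).
\]
Since $q$ is decreasing, the right-hand side does not decrease when $s'$ is raised to $s$. At $s'=s$ it equals $M$, both when $s=w$ and when $s=\pi-u$. Together with \eqref{eq:balance} and \eqref{eq:inl}, this shows that $(u,w,s)$ is admissible. Its cost is at most $\eps<\eps^*(\tau,\gamma)$, a contradiction.
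\end{proof}

We turn this into an error bound in the sense of Luo and Tseng \cite{LT93}.
\begin{lemma}\label{lem:eb}
Fix $\tau,\alpha,\gamma$ and $\eps<\eps^*(\tau,\gamma)$. Suppose that $K=p$ or $K\ge CK^*$, that $N\ge C$, and that $\mathcal E_\theta$ holds for a sufficiently small $\theta$. Let $(x,z)$ be feasible, let $(x^+,z^+)$ satisfy \eqref{eq:palm}, and put $\Delta=\|x^+-x\|+\|z^+-z\|/\sqrt N$. Then
\[
\|x^+-x^*\|+\sqrt{f(x^+,z^+)/N}\le C(\sigma+\Delta).
\]
\end{lemma}
The proof is in Section \ref{app:eb}. Our first main result follows.

\begin{theorem}\label{thm:below}
Fix $\tau,\alpha,\gamma$ and $\eps<\eps^*(\tau,\gamma)$. Suppose that $N\ge CK\log(ep/K)$, and that $K=p$ or $K\ge CK^*$. With probability at least $1-e^{-cN}$, the following hold simultaneously for all $x^*,z^*,e$ allowed by Assumption \ref{ass:model}.
\begin{enumerate}
\item[(i)] Every $(\alpha,\gamma)$-stationary pair satisfies $\|x-x^*\|\le C\sigma$.
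\item[(ii)] If $\alpha<1$ and $\gamma\le1$, the iterates of \eqref{eq:palm} from any feasible $(x_0,z_0)$ satisfy
\[
\|x_t-x^*\|\le Ce^{-ct}\sqrt{f(x_0,z_0)/N}+C\sigma,\qquad t\ge1 .
\]
\item[(iii)] If $K=p$ and $\gamma=1$, the C-step iterates from any $x_0$ satisfy the same bound with $Q(x_0)$ in place of $f(x_0,z_0)$. The output of FAST-LTS is within $C\sigma$ of $x^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work on $\mathcal E_\theta$ with $\theta$ small. Part (i) is Lemma \ref{lem:eb} with $\Delta=0$.

For (ii), put $\gamma'=\gamma$ if $\gamma<1$. If $\gamma=1$, use Lemma \ref{lem:props} to choose $\gamma'<1$ with $\eps<\eps^*(\tau,\gamma')$. Let $(x,z)$ be feasible, and let $(x^+,z')$ result from \eqref{eq:palm} with step sizes $(\alpha,\gamma')$. Comparing each projection with the feasible point $x$ or $z$ and expanding the square, we obtain
\[
f(x,z)-f(x^+,z')\ge\frac N2\Big(\frac1\alpha-(1+\theta)^2\Big)\|x^+-x\|^2+\frac12\Big(\frac1{\gamma'}-1\Big)\|z'-z\|^2\ge cN\Delta^2,
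\]
where $\Delta$ refers to this step. Lemma \ref{lem:eb} now gives
$f(x^+,z')\le CN\sigma^2+C(f(x,z)-f(x^+,z'))$. It follows that
\begin{equation}\label{eq:contract}
f(x^+,z')\le(1-c)f(x,z)+CN\sigma^2,\qquad\|x^+-x^*\|\le C\sigma+C\sqrt{f(x,z)/N}.
\end{equation}
The actual update has $f(x^+,z^+)\le f(x^+,z')$, because either $z^+=z'$ or $z^+$ is an exact minimizer. Iterating \eqref{eq:contract} proves (ii).

For (iii), let $x_t$ be the fit to the set $H$ selected at $x_{t-1}$, and put $z=(b-Ax_t)_{H^c}$. Then $f(x_t,z)\le Q(x_{t-1})$ and $\nabla_xf(x_t,z)=0$. Apply \eqref{eq:contract} at $(x_t,z)$, with $\alpha=1/2$. Here $x^+=x_t$, so
\[
Q(x_t)\le(1-c)Q(x_{t-1})+CN\sigma^2,\qquad\|x_t-x^*\|\le C\sigma+C\sqrt{Q(x_{t-1})/N}.
\]
This gives the rate. When $Q(x_t)=Q(x_{t-1})$, it gives $\|x_t-x^*\|\le C\sigma$.
\end{proof}

\subsection{Wrong fixed points above the threshold}
An admissible triple tells the adversary which samples to corrupt. We record the resulting residuals as a function $\psi$ of the clean residual.

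\begin{lemma}\label{lem:psi}
Let $\eps^*(\tau,\gamma)<\eps<\tau$. There are a bounded odd function $\psi$, a symmetric set $B\subset\R$, and numbers $\mu>0$ and $\nu>\gamma\mu$ such that
\begin{enumerate}
\item[(i)] $\P(\psi(Z)\ne Z)<\eps$ and $\P(Z\in B)=\tau$;
\item[(ii)] $|\psi|\le\mu$ outside $B$, and $|\psi|\ge\nu$ on $B$;
\item[(iii)] $\E[Z\psi(Z);Z\notin B]=0$ and $\E[Z\psi(Z)]=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an admissible triple of cost less than $\eps$. Increasing $w$ slightly makes both inequalities in \eqref{eq:adm} strict. After a further small change of $u$ and $s$, we have $0<s<w<u<\tau$, the inequalities are still strict, and the cost is still less than $\eps$.

Put $\nu=q(u+s)$, $\mu_0=V(\tau+w)/M$ and $\mu=\max\{\mu_0,q(\tau+w)\}$, so that $\gamma\mu<\nu$. For $y=q(\xi)$, define
\[
\psi(y)=\begin{cases}
-\mu_0,&\xi\in(0,s]\cup(u+s,u+w],\\
y,&\xi\in(s,u+s]\cup(\tau+w,1],\\
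\nu_0,&\xi\in(u+w,\xi_0],\\
-\nu_0,&\xi\in(\xi_0,\tau+w],
\end{cases}
\]
where $\nu_0\ge\nu$ and $\xi_0\in[u+w,\tau+w]$ are chosen below. Extend $\psi$ to an odd function. Let $B$ consist of the points $\pm q(\xi)$ with $\xi\in(s,u+s]\cup(u+w,\tau+w]$. Then (i) and (ii) hold, and
\[
\E[Z\psi(Z);Z\notin B]=V(\tau+w)-\mu_0M=0 .
\]
For large $\nu_0$, the quantity $\E[Z\psi(Z);Z\in B]$ is negative at $\xi_0=u+w$ and positive at $\xi_0=\tau+w$. Choose $\xi_0$ where it vanishes.
\end{proof}
The second identity in (iii) is obtained by adjusting only outliers that are trimmed, and these can be an arbitrarily small fraction of the data. It is what will defeat random restarts in Section \ref{sec:restart}.

\begin{theorem}\label{thm:above}
Fix $\tau,\alpha,\gamma$ and $\eps\in(\eps^*(\tau,\gamma),\tau)$. Let $N\ge CK$, and fix a $K$-sparse $x^*$. With probability at least $1-e^{-cN}-2(p-K)e^{-cN/K}$, the following holds. For every $R>0$ there is $z^*$ with $\|z^*\|_0\le\eps N$ such that, for $b=Ax^*+z^*$, problem \eqref{eq:lts} has an $(\alpha,\gamma)$-stationary strict local minimizer with $\|x-x^*\|=R$.
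\end{theorem}
\begin{proof}
Take $S\supseteq\operatorname{supp}x^*$ of size $K$. Let $v$ be supported on $S$, with entries $\pm K^{-1/2}$ satisfying $v_jx_j^*\le0$. Put $Z_i=\ip{a_i}v$. With the objects of Lemma \ref{lem:psi}, define
\[
T_0=\{i:Z_i\in B\},\qquad g_i^0=\psi(Z_i)1_{i\notin T_0},\qquad\beta=\tfrac13\big(\eps-\P(\psi(Z)\ne Z)\big).
\]
Let $\theta\le\beta$ be small. The vector $A_S^\top g^0$ is a sum of independent sub-Gaussian vectors in $\R^K$, which are centered by Lemma \ref{lem:psi}(iii). By Hoeffding's inequality, a net argument and Lemma \ref{lem:design}, with probability at least $1-e^{-cN}$ the event $\mathcal E_\theta$ holds for the matrix $A_S$, and
\[
\|A_S^\top g^0\|\le\theta N,\qquad\big||T_0|-\kappa\big|\le\theta N,\qquad\#\{i:\psi(Z_i)\ne Z_i\}\le(\eps-2\beta)N .
\]

We first correct the number of trimmed samples. Choose $T$ of size $\kappa$ with $T\subseteq T_0$ or $T\supseteq T_0$. Let $z_i=\psi(Z_i)$ on $T\cap T_0$, $z_i=\nu$ on $T\setminus T_0$, and $z_i=0$ elsewhere. Let $g^1=(g^0)_{T^c}$. Then $\|A_S^\top g^1\|\le(\theta+2\mu\sqrt\theta)N$.

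We next make the gradient vanish exactly. Choose $I\subseteq T^c$ of size $\lfloor\beta N\rfloor$, and put $\zeta=\nu/\gamma-\mu>0$. The convex set
\[
\{A_S^\top h:\ \operatorname{supp}h\subseteq I,\ \|h\|_\infty\le\zeta\}
\]
has support function $d\mapsto\zeta\|A_{I,S}d\|_1$. By \eqref{eq:design}, it contains the ball of radius $c_1N$ about the origin, where $c_1>0$ is independent of $\theta$ for small $\theta$. Hence, for small $\theta$, it contains $-A_S^\top g^1$. Take the corresponding $h$ of least norm and set $g=g^1+h$. Then
\[
A_S^\top g=0,\qquad g_T=0,\qquad\gamma\|g\|_\infty\le\nu\le\min_{i\in T}|z_i| .
\]

Put $x=x^*-Rv$ and $b=Ax+R(g+z)$. The vectors $g+z$ and $Av$ differ in at most $(\eps-2\beta+\theta+\beta)N\le\eps N$ entries, and so do $b$ and $Ax^*$. Moreover, $|x_j|\ge R/\sqrt K$ on $S$. The vector $g$ depends only on $A_S$. Given $A_S$, each $(A^\top g)_j$ with $j\notin S$ is thus centered normal with variance at most $N\nu^2/\gamma^2$. Outside an event of probability $2(p-K)e^{-cN/K}$, we get $\alpha\|A^\top g\|_\infty/N\le K^{-1/2}$. Then $(x,Rz)$ satisfies \eqref{eq:stat}.

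Finally, feasible points near $(x,Rz)$ have supports $S$ and $T$. On that subspace $f$ is strictly convex, because $A_{T^c,S}$ has full column rank, and its gradient vanishes at $(x,Rz)$. The point is therefore a strict local minimizer.
\end{proof}

\begin{remark}
Theorem \ref{thm:below}(i) applies to every feasible accumulation point of a bounded run of GPALM whose limiting step sizes are at least $\alpha$ and $\gamma$. By Theorem \ref{thm:above} and Lemma \ref{lem:props}, a fixed point for long steps carries a strictly stronger guarantee than one for sufficiently short steps, although both are d-stationary.
\end{remark}

\section{Random restarts do not raise the threshold}\label{sec:restart}
A wrong fixed point does no harm if some run avoids it. We now show that all runs can be sent to the same place.

In this section $\eps^*(\tau,1)<\eps<\tau$, and $\psi,B,\mu,\nu$ come from Lemma \ref{lem:psi} with $\gamma=1$. Given the true vector $x^*$ and a target $\bar x\ne x^*$, the adversary reports
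\begin{equation}\label{eq:attack}
b_i=\ip{a_i}{\bar x}+R\,\psi(\ip{a_i}v),\qquad R=\|x^*-\bar x\|,\quad v=(x^*-\bar x)/R .
\end{equation}
Each response depends only on its own row of $A$. By Lemma \ref{lem:psi}(i), with probability at least $1-e^{-cN}$ the vector $b$ differs from $Ax^*$ in at most $\eps N$ entries.

The argument has three parts. An elemental start lies far from $\bar x$, in a direction almost orthogonal to $v$. The samples selected there are almost independent of $\ip{a_i}v$, so the first C-step lands near the least squares fit to all the data, which the adversary has placed near $\bar x$. The gap $\nu>\mu$ then prevents later steps from leaving. The next lemma contains the last two parts. We write $\|y\|_{(2K)}$ for the maximum of $\ip yd$ over $2K$-sparse unit vectors $d$.

\begin{lemma}\label{lem:basin}
Let $\bar x=0$ and $R=1$, and fix a sufficiently small $\rho>0$. If $N\ge CK\log(ep/K)$, the following holds with probability at least $1-e^{-cN}$. Suppose that either
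\begin{enumerate}
\item[(a)] $x$ is $K$-sparse and $\|x\|\le\rho$, or
\item[(b)] $K=p$ and $x=mv+y$ with $y\perp v$ and $\|y\|\ge\rho^{-3}(1+|m|)$.
\end{enumerate}
Then every set $H$ of $N-\kappa$ samples with the smallest $|b_i-\ip{a_i}x|$ satisfies
\begin{equation}\label{eq:small}
\|A^\top b_H\|_{(2K)}\le\rho N/100 .
\end{equation}
In addition, any set $H$ chosen independently of $A$ satisfies \eqref{eq:small} with probability at least $1-e^{-cN}$.
\end{lemma}
The proof is in Section \ref{app:basin}.

\begin{theorem}\label{thm:fast}
Fix $\tau$, $\eps\in(\eps^*(\tau,1),\tau)$ and $\rho\in(0,1)$. Let $K=p\ge C$ and $N\ge Cp$. Fix $x^*\ne\bar x$, and define $b$ by \eqref{eq:attack}. Run FAST-LTS with at most $e^{cp}$ initial subsets, drawn independently of the data, each of size $p$ or of size at least $N/2$. With probability at least $1-e^{-cp}$:
\begin{enumerate}
\item[(i)] at most $\eps N$ responses are corrupted, and $x^*$ is the unique minimizer of $Q$;
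\item[(ii)] in every run, $\|x_t-\bar x\|\le\rho\|x^*-\bar x\|$ for all $t\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lem:psi}(i) and the uniqueness argument in Section \ref{sec:form}.

For (ii), note that the algorithm commutes with the change of variables $x\mapsto(x-\bar x)/R$, $b\mapsto(b-A\bar x)/R$. We may thus take $\bar x=0$ and $R=1$, and we may decrease $\rho$. On $\mathcal E_{1/20}$, the least squares fit to a set $H$ with $|H|\ge N/2$ has norm at most $100\|A^\top b_H\|/N$. Hence, on the event of Lemma \ref{lem:basin}, a C-step maps every point of type (a) or (b) to a point of type (a). It remains to show that each start is of one of these types, outside an event of probability $e^{-c'p}$. A union bound with $c<c'/2$ then completes the proof.

For an initial subset of size at least $N/2$, the last assertion of Lemma \ref{lem:basin} shows that the start is of type (a).

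Now take an elemental subset. Let $\tilde Z,\tilde b\in\R^p$ list the values $\ip{a_i}v$ and $b_i=\psi(\ip{a_i}v)$ on it. Let $\tilde A\in\R^{p\times(p-1)}$ list the components of its rows in $v^\perp$. This is a standard Gaussian matrix independent of $(\tilde Z,\tilde b)$. The start $x_0=mv+y$ solves
\[
\tilde Ay=\tilde b-m\tilde Z .
\]
The Gram matrix of $(\tilde b,\tilde Z)$ has mean $p\cdot{\rm diag}(\E\psi(Z)^2,1)$. By Bernstein's inequality, outside an event of probability exponentially small in $p$,
\begin{equation}\label{eq:gram}
\|\tilde b-m'\tilde Z\|^2\ge c_2\,p\,(1+|m'|)^2\quad\mbox{for all }m'\in\R,
\end{equation}
where $c_2>0$ depends only on $\psi$.

Condition on a $\tilde Z$ satisfying \eqref{eq:gram}, and let $P$ be the orthogonal projection onto $\{\tilde b,\tilde Z\}^\perp$. It has rank $p-2$, so the kernel of $P\tilde A$ is almost surely spanned by a single unit vector $d$. Since $P\tilde Ay=0$, we have $y=\pm\|y\|d$. The matrices $P\tilde A$ and $(I-P)\tilde A$ are independent. Therefore $X:=\|\tilde Ad\|^2=\|(I-P)\tilde Ad\|^2$ is chi-squared with two degrees of freedom. By \eqref{eq:gram},
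\[
\|y\|^2=\|\tilde b-m\tilde Z\|^2/X\ge c_2\,p\,(1+|m|)^2/X .
\]
Thus $x_0$ is of type (b) unless $X>c_2\rho^6p$, which has probability $\exp(-c_2\rho^6p/2)$.
\end{proof}

\begin{remark}
Let $p\to\infty$ and $N/p\to\infty$, with $e^{o(p)}$ elemental starts. By Theorems \ref{thm:below}(iii) and \ref{thm:fast}, the error of FAST-LTS is $O(\sigma)$ for $\eps<\eps^*(\tau,1)$, and it can be made arbitrarily large for $\eps^*(\tau,1)<\eps<\tau$. Both statements hold with probability tending to one. In this sense $\eps^*(\tau,1)$ is its breakdown point for corrupted responses. By affine equivariance, the same is true for rows drawn from $N(0,\Sigma)$ with any $\Sigma\succ0$, if errors are measured by $\|\Sigma^{1/2}(\cdot)\|$.
\end{remark}

The experiments in \cite{NG21} on sparse robust regression start near the origin. The same corruption applies to that choice.

\begin{theorem}\label{thm:origin}
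Fix $\tau$, $\eps\in(\eps^*(\tau,1),\tau)$ and $\alpha,\rho\in(0,1)$. Let $N\ge CK\log(ep/K)$. Fix a $K$-sparse $x^*\ne0$, and define $b$ by \eqref{eq:attack} with $\bar x=0$. With probability at least $1-e^{-cN}$, at most $\eps N$ responses are corrupted, and every run of \eqref{eq:palm} with $\gamma=1$ and
$\|x_0\|+\|Ax_0+z_0\|/\sqrt N\le c\|x^*\|$ satisfies $\|x_t\|\le\rho\|x^*\|$ for all $t\ge1$.
\end{theorem}
\begin{proof}
We may assume that $R=1$ and that $\rho$ is small. We work on the event of Lemma \ref{lem:basin}, including \eqref{eq:small} for the set of all samples, and on $\mathcal E_\theta$ with $\theta\le1/20$ and $\alpha(1+\theta)^2\le1$. For $c\le\rho/4$,
\[
\|x_1\|\le\|x_0\|+\rho/100+2\|Ax_0+z_0\|/\sqrt N\le\rho .
\]
Suppose that $t\ge1$ and $\|x_t\|\le\rho$. Then $b-Ax_t-z_t=(b-Ax_t)_H$ for a set $H$ as in Lemma \ref{lem:basin}(a). Let $S$ be the union of the supports of $x_t$ and $x_{t+1}$. The eigenvalues of $\frac\alpha NA_{H,S}^\top A_{H,S}$ lie in $[\alpha/100,1]$. Restricting the gradient step to $S$ gives
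\[
\|x_{t+1}\|\le\Big(1-\frac\alpha{100}\Big)\|x_t\|+\frac\alpha N\|A^\top b_H\|_{(2K)}\le\rho .\qedhere
\]
\end{proof}

\section{Numerical values of the threshold}\label{sec:num}
For $\gamma=1$, Definition \ref{def:thr} reduces to a maximization in one variable.

\begin{proposition}\label{prop:num}~
\begin{enumerate}
\item[(i)] For every $\tau\le1/2$ we have $\eps^*(\tau,1)\le1/8$. Moreover, $\eps^*(\tau,1)$ is the least $\eps\in(0,\tau)$ with
\begin{equation}\label{eq:one}
V(\tau+\eps)\le\max_{0\le s\le\eps}q(\tau+s)\big[D(s)+D(\tau+\eps)-D(\tau+s)\big],
\end{equation}
and it equals $\tau$ if there is no such $\eps$.
\item[(ii)] $\eps^*(1/2,2)=\P\big(q(1/2)/2<|Z|<q(1/2)\big)\approx0.236$.
\end{enumerate}
\end{proposition}
The proof is in Section \ref{app:num}. The left-hand side of \eqref{eq:one} decreases in $\eps$ and the right-hand side increases, so they cross at most once. Table \ref{tbl:values} gives rounded values at the crossing.

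\begin{table}[h]
\centering
\caption{The threshold for C-steps and FAST-LTS}\label{tbl:values}
\begin{tabular}{c||c|c|c}
\hline
$\tau$ (nominal tolerance) & $\eps^*(\tau,1)$ & maximizing $s$ & both sides of \eqref{eq:one}\\\hline
0.500 & 0.037 & 0.037 & 0.056\\
0.250 & 0.088 & 0.088 & 0.179\\
0.122 & 0.122 & 0.08 & 0.285\\\hline
\end{tabular}
\end{table}

In the table, heavier trimming improves the exact estimator and worsens the algorithm. At a wrong fit, trimming removes the clean samples with the largest residuals. These are the samples that contribute most to the gradient pointing towards $x^*$.

\section{Concluding remarks}\label{sec:concl}
For a Gaussian design with corrupted responses and enough samples, we have determined the outlier fraction below which all fixed points of the alternating PGM are accurate. It depends on the step size, which d-stationarity does not record. The value at $\gamma=1$ is also the threshold of basic FAST-LTS in high dimension, unless the number of starts is exponential in $p$.

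Since $\eps^*(\tau,1)\le1/8$, these methods with $\gamma\le1$ have a lower worst-case tolerance than $\ell_1$ regression, whose threshold is about $0.239$. Theorems \ref{thm:fast} and \ref{thm:origin} do not apply to a start computed by $\ell_1$ regression, which is a reason to include such a start.

Several questions remain. We have not shown that a line search accepts steps $\gamma>1$ in the limit, so for such steps we obtain no efficient recovery algorithm. Our constants are not explicit, and we do not determine the threshold at a fixed ratio $N/p$. Initial subsets of size strictly between $p$ and $N/2$ are not covered, nor are models with an intercept.

\appendix
\section{Appendix}
\subsection{Proof of Proposition \ref{prop:pdca}}\label{app:pdca}
Fix $S\supseteq\operatorname{supp}x^*$ of size $K$ and $T\not\ni1$ of size $\kappa$. Let $e_1$ be the first coordinate vector of $\R^N$, and let $(d,h)$ minimize $\|e_1-Ad-h\|$ among the pairs supported on $S$ and $T$. Almost surely this pair is unique and $d\ne0$. The direction of $d$ is uniformly distributed in $\R^S$, and $d$ is independent of the rows in $T$. Hence almost surely $d$ has $K$ nonzero entries and $h=-(Ad)_T$ has $\kappa$ nonzero entries.

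Put $b=Ax^*+Re_1/\|d\|$ and $(x,z)=(x^*,0)+R(d,h)/\|d\|$. For all but finitely many $R$, the supports of $x$ and $z$ are exactly $S$ and $T$. Near this point, the objective of \eqref{eq:pen} is then the convex function $f+\lambda_1\|x_{S^c}\|_1+\lambda_2\|z_{T^c}\|_1$. The gradient of $f$ vanishes on $S$ and $T$, and it equals $R$ times a vector that depends only on $A$. Its entries are therefore smaller in magnitude than $\min\{\lambda_1,\lambda_2\}$ when $R<c_A\min\{\lambda_1,\lambda_2\}$. Since $f$ is strictly convex on the pairs supported on $S$ and $T$, the point is a strict local minimizer. It is thus d-stationary. As $g_2$ is affine near it, it is also a fixed point of PDCA.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:props}}\label{app:props}
Monotonicity is clear from \eqref{eq:adm}. For any $w\in(0,\tau)$, the triple $(\tau,w,w)$ has cost $w$ and is admissible for small $\gamma$. This gives the limit at $0$.

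Fix $\eps\in(0,\tau)$. The triples of cost at most $\eps$ form a compact set, on which $u\ge\tau-\eps$, $w\le\eps$ and $M\le D(w)$. If one of them is admissible, then
\[
\gamma\,q(\tau+\eps)\le q(\tau-\eps)\quad\mbox{and}\quad\gamma\,V(\tau+\eps)\le q(\tau-\eps)D(\eps).
\]
The first inequality fails for large $\gamma$, which gives the limit at infinity. The second fails for small $\eps$, which gives positivity. Finally, both sides of \eqref{eq:adm} are continuous in $(\gamma,u,w,s)$ on this compact set. If none of its triples is admissible for $\gamma$, the same holds for all $\gamma'$ near $\gamma$. With monotonicity, this gives left-continuity.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:design}}\label{app:design}
The function $W$ is $N^{-1/2}$-Lipschitz. For a fixed unit vector $v$, the vector $Av$ is standard normal, and $\E W(Av)\to0$ as $N\to\infty$. For large $N$, Gaussian concentration gives $\P(W(Av)>\theta/2)\le e^{-\theta^2N/32}$.

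Take a $\theta/4$-net of the unit sphere of each coordinate subspace of dimension $\min\{2K,p\}$. These nets have at most $\exp(CK\log(ep/K))$ points in total. With probability at least $1-e^{-cN}$, we thus have $W(Av)\le\theta/2$ on all of them. Let $\overline W$ be the supremum of $W(Av)$ over all $2K$-sparse unit vectors. Since $\big|\|y\|/\sqrt N-1\big|\le W(y)$, we obtain $\overline W\le\theta/2+(1+\overline W)\theta/4$. Hence $\overline W\le\theta$.

On $\mathcal E_\theta$, a uniformly random index $i$ can be coupled with $Z$ so that $\E|\ip{a_i}v-Z|\le\theta$. The integral of $|Z|$ over an event of probability $\beta$ lies between $D(1)-D(1-\beta)$ and $D(\beta)$. This proves \eqref{eq:design}. The last claim follows from $D(1)-D(1/2)>0.16$ and the Cauchy--Schwarz inequality.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:eb}}\label{app:eb}
Put $v=x^*-x^+$, $O=\operatorname{supp}z^*$, and
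\[
g=b-Ax^+-z^++\Big(\frac1\gamma-1\Big)(z-z^+),\qquad G=\frac1NA^\top(b-Ax-z)+\frac{x-x^+}\alpha .
\]
Then \eqref{eq:palm} reads $x^+\in\Pi_K(x^++\alpha G)$ and $z^+\in\Pi_\kappa(z^++\gamma g)$. We have $b-Ax-z-g=A(x^+-x)+(z^+-z)/\gamma$, and $b-Ax^+=Av+e$ outside $O$. Hence
\begin{equation}\label{eq:pert}
\frac{\ip g{Av}}N\le\ip Gv+C\Delta\|v\|,\qquad\|(g+z^+-Av)_{O^c}\|\le C(\sigma+\Delta)\sqrt N .
\end{equation}

Let $\delta$ be given by Lemma \ref{lem:core}, and take $\theta\le\delta$. We claim that $\ip Gv\le\frac\delta2\|v\|^2$. If $K=p$, then $G=0$. Otherwise we use the relative concavity bound of Liu and Barber \cite{LB20}, whose short proof we recall. Let $S$ be the set kept by $\Pi_K$, let $S^*=\operatorname{supp}x^*$, and let $m=|S^*\setminus S|$. Then $G_S=0$ and $|S\setminus S^*|\ge K-K^*+m$. Also $|v_j|\ge\alpha\|G\|_\infty$ on $S\setminus S^*$. If $m=0$, then $\ip Gv=0$. If $m\ge1$, then
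\[
\ip Gv\le\sqrt m\,\|G\|_\infty\|v_{S^*\setminus S}\|
\le\frac1\alpha\sqrt{\frac m{K-K^*+m}}\,\|v_{S\setminus S^*}\|\,\|v_{S^*\setminus S}\|
\le\frac1{2\alpha}\sqrt{\frac{K^*}K}\,\|v\|^2 .
\]
The claim follows when $K\ge K^*/(\alpha\delta)^2$.

If $\delta\|v\|\le C(\sigma+\Delta)$, with $C$ as in \eqref{eq:pert}, the desired bound on $\|v\|$ holds. Otherwise Lemma \ref{lem:core} applies to $Av$, $g$ and $z^+$ divided by $\|v\|$. It gives $\delta\|v\|^2\le\frac\delta2\|v\|^2+C\Delta\|v\|$. In both cases $\|v\|\le C(\sigma+\Delta)$. Now \eqref{eq:sup} and \eqref{eq:pert} give $\|g\|_\infty\le C(\sigma+\Delta)$. The bound on $f(x^+,z^+)$ follows from the definition of $g$.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:basin}}\label{app:basin}
We work on $\mathcal E_\theta$ with $\theta=\rho^2$. The constants $C_1,C_2,C_3$ below depend on $\psi,\mu,\nu$, but not on $\rho$.

\emph{Reference sets.} Let $a$ be a standard normal vector. Suppose that $\mathcal A\subset\R^p$ satisfies
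\[
\P(a\in\mathcal A)=1-\tau,\qquad\E[a\,\psi(\ip av);a\in\mathcal A]=0,
\]
and put $H^\circ=\{i:a_i\in\mathcal A\}$. For a fixed unit vector $d$, the variables $\ip{a_i}db_i1_{i\in H^\circ}$ are independent, centered and sub-Gaussian, because $\psi$ is bounded. Hoeffding's inequality and $1/2$-nets of the sparse unit spheres show that, with probability at least $1-e^{-cN}$,
\begin{equation}\label{eq:ref}
\big||H^\circ|-(N-\kappa)\big|\le\rho^2N,\qquad\|A^\top b_{H^\circ}\|_{(2K)}\le\rho^2N .
\end{equation}
Since $\E[a\,\psi(\ip av)]=0$, the same argument proves the last assertion of the lemma.

\emph{Comparison with a reference set.} Suppose that \eqref{eq:ref} holds. Suppose also that, after removing at most $C_1\rho^2N$ exceptional samples, all absolute residuals at $x$ in $H^\circ$ are strictly smaller than all those outside $H^\circ$. Then one of $H\setminus H^\circ$ and $H^\circ\setminus H$ consists of exceptional samples only. Their sizes differ by at most $\rho^2N$, so $|H\triangle H^\circ|\le(2C_1+1)\rho^2N$. H\"older's inequality gives $D(\beta)\le3^{1/4}\beta^{3/4}$. By \eqref{eq:design},
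\[
\frac{\|A^\top b_H\|_{(2K)}}N\le\rho^2+\|\psi\|_\infty\Big(D\big((2C_1+1)\rho^2\big)+\rho^2\Big)\le C_2\rho^{3/2}.
\]
This implies \eqref{eq:small} for small $\rho$. It remains to find a suitable $\mathcal A$ in each case.

\emph{Case (a).} Take $\mathcal A=\{a:\ip av\notin B\}$, which has the required properties by Lemma \ref{lem:psi}. Call $i$ exceptional if $|\ip{a_i}x|\ge(\nu-\mu)/2$. Since $\|Ax\|\le2\rho\sqrt N$, there are at most $16\rho^2N/(\nu-\mu)^2$ such samples. The other absolute residuals are below $(\mu+\nu)/2$ in $H^\circ$ and above it outside $H^\circ$.

\emph{Case (b).} Take a $\rho^3$-net of the unit sphere of $v^\perp$ with at most $(3/\rho^3)^p$ points. For $d$ in the net, let $\mathcal A=\{a:|\ip ad|\le q(\tau)\}$. This event depends only on the component of $a$ in $v^\perp$, which is independent of $\ip av$. Since $\E\psi(Z)=\E[Z\psi(Z)]=0$, the set $\mathcal A$ has the required properties. The density of $|Z|$ is below $0.8$. For $N\ge Cp$, a union bound thus shows that with probability at least $1-e^{-cN}$, every $d$ in the net satisfies \eqref{eq:ref} and
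\begin{equation}\label{eq:band}
\#\big\{i:\big||\ip{a_i}d|-q(\tau)\big|\le\rho^2\big\}\le2\rho^2N .
\end{equation}
Given $x=mv+y$ as in (b), choose $d$ in the net within $\rho^3$ of $y/\|y\|$. Then $(b-Ax)/\|y\|=-Ad+r$, where
\[
\|r\|\le\frac{\|b\|+|m|\,\|Av\|}{\|y\|}+\Big\|A\Big(\frac y{\|y\|}-d\Big)\Big\|\le C_3\rho^3\sqrt N .
\]
Call $i$ exceptional if $|r_i|\ge\rho^2$ or if it is counted in \eqref{eq:band}. There are at most $(C_3^2+2)\rho^2N$ such samples. The other absolute residuals are below $q(\tau)\|y\|$ in $H^\circ$ and above it outside $H^\circ$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:num}}\label{app:num}
(i) For $\gamma=1$, the first inequality in \eqref{eq:adm} always holds. The ratio $V(\xi)/q(\xi)$ is the average of $2y^2\varphi(y)$ over $[0,q(\xi)]$, and this function of $y$ increases on $[0,\sqrt2]$. For $\tau>1/8$ we therefore have
\[
\frac{V(\tau+1/8)}{q(\tau+1/8)}\le\frac{V(1/4)}{q(1/4)}<0.241<0.245<D(1/8).
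\]
So $(\tau,1/8,1/8)$ is admissible. Since $\eps^*\le\tau$, this proves $\eps^*(\tau,1)\le1/8$ for all $\tau$.

Inequality \eqref{eq:one} says that some triple $(\tau,\eps,s)$ is admissible. It thus suffices to turn any admissible triple of cost at most $1/8$ into one with $u=\tau$ and the same cost. Increase $u$ and $w$ at unit speed, keeping $s$ fixed, until $u=\tau$. The cost stays constant, so $w\le1/8$ and $w<u$ throughout. Put
\[
\nu=q(u+s),\quad y_1=q(u+w),\quad y_0=q(\tau+w),\quad D_0=D(u+s)=2\varphi(\nu),
\]
so that $\nu\ge y_1\ge y_0\ge q(5/8)>0.48$. We must show that $F:=\nu M-V(\tau+w)$ stays nonnegative. Using $q'=-1/D$, $D'=q$ and $V'=-q^2$, we find
\[
F'=\nu(2y_1-\nu)-\big(M/D_0-y_0^2\big).
\]
It is enough to prove that $F'>0$ whenever $F=0$.

We have $\nu-y_1\le w/D_0$. The Gaussian tail bound gives $w\le u+s\le D_0/\nu$. If $\nu^2\le2$, then $\nu-y_1\le1/(16\varphi(\sqrt2))<0.43<y_1$, so $\nu(2y_1-\nu)>0$. If $\nu^2>2$, then $\nu-y_1\le1/\nu$, so $\nu(2y_1-\nu)\ge\nu^2-2>0$.

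When $F=0$, we have $\nu M=V(\tau+w)\le2\varphi(0)y_0^3/3$. Hence $y_0^2\ge3e^{-\nu^2/2}M/D_0$. Also $M\le D(w)\le D_0$. It follows that
\[
M/D_0-y_0^2\le\max\{0,1-3e^{-\nu^2/2}\}\le\max\{0,\nu^2/2-\ln3\}.
\]
If the last maximum is positive, it is smaller than $\nu^2-2$. Thus $F'>0$ in all cases.

(ii) Let $(u,w,s)$ be admissible for $\tau=1/2$ and $\gamma=2$, and let $\nu=q(u+s)$. The first inequality in \eqref{eq:adm} gives $1/2+w\ge\P(|Z|>\nu/2)$. The cost is therefore at least
\[
\P(|Z|>\nu/2)-\min\{1/2,\P(|Z|>\nu)\}.
\]
This expression decreases for $\nu\le q(1/2)$ and increases for $q(1/2)\le\nu\le1.3$. Its value at $q(1/2)$ is the number $w_0\approx0.236$ in the statement. For $\nu>1.3$, the cost is at least $1/2-u>0.3$. Finally, the triple $(1/2,w_0,0)$ satisfies the first inequality in \eqref{eq:adm} with equality. In the second, the left-hand side is below $0.03$ and the right-hand side is above $0.07$.\hfill$\Box$

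\end{document}
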